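# A Short Proof of the Linear Convergence of Epoch Mixed Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth and strongly convex objective with condition number $\kappa$, Epoch Mixed Gradient Descent (EMGD) halves its error bound, with probability at least $1-\delta$, using one full gradient and $O(\kappa^2\log 1/\delta)$ stochastic gradients. This theorem is due to Zhang, Mahdavi and Jin, and it allows both constraints and nonconvex random functions. In this paper, we give a shorter, self-contained proof. We add a linear term to the squared distance from the optimum, after which a constrained step can be analyzed like an unconstrained one. The randomness is handled by applying Markov's inequality to a product of mean one. Neither the descent lemma nor a martingale concentration inequality is needed. The algorithm, step size and conclusion are unchanged, and the required epoch length is four times smaller.

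## 1 Introduction

Many learning tasks lead to the problem

$$\min_{\mathbf w\in\mathcal W}F(\mathbf w),$$

in which the domain $\mathcal W$ is convex and $F$ is a strongly convex average of smooth functions. Exact gradients of $F$ are expensive, while sampled gradients are cheap but noisy. The EMGD algorithm of Zhang, Mahdavi and Jin [15] combines the two. It converges linearly, and the number of exact gradients it needs does not depend on the condition number.

A proof of their theorem has to deal with two difficulties.

1. **The constraint.** The usual analysis of projected stochastic gradient descent pays for the squared norm of each gradient. At a constrained optimum $\mathbf w^*$ the gradient need not vanish, so this cost does not shrink with the error.
2. **The confidence level.** The failure probability of an epoch must be exponentially small in its length. A bound on the expected error does not give this.

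The original proof meets the first difficulty by splitting off the full gradient of the epoch and estimating the resulting boundary term with the descent lemma (the quadratic upper bound for smooth functions). It meets the second with the Hoeffding–Azuma inequality.

In this work, we remove both steps. We measure progress by

$$\Phi(\mathbf w)=\|\mathbf w-\mathbf w^*\|^2+2\eta\langle\nabla F(\mathbf w^*),\mathbf w-\mathbf w^*\rangle, \tag{1}$$

where $\eta$ is the step size. This potential telescopes with no extra boundary term. We also keep the negative quadratic term supplied by strong convexity, which the original proof discards. It bounds the noise of each step by $\ln(1+X_t)$ for a centered variable $X_t$, and Markov's inequality for $\prod_t(1+X_t)$ then finishes the proof.

## 2 Related Work

We begin with analyses of the same scheme. EMGD was introduced in [15], building on the epoch method of Hazan and Kale [8], and is also presented in [12, Chapter 8]. The revised lecture notes of Hazan [7, Lemma 7.3] treat the shrinking-ball scheme for finite sums. They too use the fact that the full gradient is fixed within an epoch, and they invoke the Hoeffding–Azuma inequality. From [15] we retain the induction over epochs and the observation that the radius of the ball controls the noise.

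The same gradient estimator underlies SVRG [9], whose well-known short proof is in expectation and concerns unconstrained problems with convex components; see [11] for a recent account. There are extensions to composite objectives [14] and to nonconvex components [1]. Applying Markov's inequality to such rates buys confidence with additional full gradients, so it does not recover the theorem of [15]. A short high-probability analysis of the different algorithms SAG and SAGA appears in [16].

The ingredients of our proof have precedents. Inequality (9) below is a form of the basic inequality of composite mirror descent [4], with the linear term of (1) as the regularizer. Flammarion and Bach [5] include a regularizer in their potential, and Davis et al. [3] use the gradient at the optimum to compare distances with objective gaps in composite problems. A one-step bound that subtracts the gradient at the next iterate appears in [13, Lemma 3.1]. Strong convexity is used to offset martingale variance in [6, 10], through Freedman-type inequalities. The combination of a product with $x-x^2\le\ln(1+x)$ is borrowed from the Prod algorithm [2]. Our contribution is to choose and combine these ingredients so that the whole theorem follows from one gradient bound and a few lines of algebra.

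## 3 Epoch Mixed Gradient Descent

### 3.1 Preliminaries

The setting is that of [15]. The set $\mathcal W$ is closed and convex and contains the starting point $\mathbf 0$. Two oracles are available.

1. The oracle $\mathcal O_g$ returns $\nabla F(\mathbf w)$ at a given $\mathbf w\in\mathcal W$.
2. The oracle $\mathcal O_f$ returns a fresh random function $f$ with $\mathrm E[f]=F$ and $\mathrm E[\nabla f]=\nabla F$ on $\mathcal W$, such that

$$\|\nabla f(\mathbf w)-\nabla f(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|,\quad\forall\,\mathbf w,\mathbf w'\in\mathcal W. \tag{2}$$

Taking expectations shows that $F$ also satisfies (2). The function $f$ need not be convex, but $F$ is $\lambda$-strongly convex:

$$F(\mathbf w')\ge F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf w'-\mathbf w\rangle+\frac\lambda2\|\mathbf w'-\mathbf w\|^2,\quad\forall\,\mathbf w,\mathbf w'\in\mathcal W. \tag{3}$$

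(Equation (4) of [15] displays a consequence of this standard definition. The proof there uses the definition itself, in its equation (13).) We write $\kappa=L/\lambda\ge1$, and $\mathbf w^*$ for the minimizer of $F$ over $\mathcal W$.

### 3.2 The Algorithm

Let $\mathcal B(\mathbf x;r)$ be the closed Euclidean ball with center $\mathbf x$ and radius $r$.

**Algorithm 1** (EMGD [15]). Given $\eta$, $\Delta^1$, $T$ and $m$, start from $\bar{\mathbf w}^1=\mathbf 0$. For $k=1,\dots,m$:

1. Obtain $\nabla F(\bar{\mathbf w}^k)$ from $\mathcal O_g$, and put $\mathbf w_1^k=\bar{\mathbf w}^k$.
2. For $t=1,\dots,T$, draw $f_t^k$ from $\mathcal O_f$ and compute

$$\begin{aligned}
\tilde{\mathbf g}_t^k&=\nabla F(\bar{\mathbf w}^k)+\nabla f_t^k(\mathbf w_t^k)-\nabla f_t^k(\bar{\mathbf w}^k),\\
\mathbf w_{t+1}^k&=\operatorname*{argmin}_{\mathbf w\in\mathcal W\cap\mathcal B(\bar{\mathbf w}^k;\Delta^k)}\ \eta\langle\mathbf w-\mathbf w_t^k,\tilde{\mathbf g}_t^k\rangle+\frac12\|\mathbf w-\mathbf w_t^k\|^2.
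\end{aligned} \tag{4}$$

3. Put $\bar{\mathbf w}^{k+1}=\frac1{T+1}\sum_{t=1}^{T+1}\mathbf w_t^k$ and $\Delta^{k+1}=\Delta^k/\sqrt2$.

The output $\bar{\mathbf w}^{m+1}$ costs $m$ calls to $\mathcal O_g$ and $mT$ calls to $\mathcal O_f$.

### 3.3 The Convergence Rate

**Theorem 1.** *Suppose that*

$$0<\delta\le e^{-1/2},\qquad T\ge288\,\kappa^2\ln\frac1\delta,\qquad \Delta^1\ge\sqrt{\frac2\lambda\big(F(\mathbf 0)-F(\mathbf w^*)\big)}, \tag{5}$$

*and run Algorithm 1 with $\eta=1/(L\sqrt T)$. With probability at least $1-m\delta$,*

$$F(\bar{\mathbf w}^{m+1})-F(\mathbf w^*)\le\frac{\lambda[\Delta^1]^2}{2^{m+1}}\qquad\text{and}\qquad\|\bar{\mathbf w}^{m+1}-\mathbf w^*\|^2\le\frac{[\Delta^1]^2}{2^m}.$$

Theorem 1 of [15] is the same statement with $1152$ in place of $288$, and is therefore a special case.

### 3.4 Comparisons

Table 1 lists what the two proofs require.

*Table 1: Ingredients of the two proofs.*

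| | Proof in [15] | This proof |
|---|---|---|
| Auxiliary functions | Shifted versions of $F$ and of every $f_t$ | The potential $\Phi$ |
| Extra boundary term after summing | Estimated by the descent lemma | None |
| Estimates that use smoothness | Three | One |
| Tail bound | Hoeffding–Azuma | Markov |
| Lemmas quoted without proof | Two | None |
| Constant in the epoch length | 1152 | 288 |

## 4 The Analysis

We twice use the first-order optimality condition: if $\mathbf x$ minimizes a differentiable function $h$ over a convex set, then $\langle\nabla h(\mathbf x),\mathbf y-\mathbf x\rangle\ge0$ for all $\mathbf y$ in that set. Write $\mathbf g^*=\nabla F(\mathbf w^*)$. The potential (1) lies between the two measures of error in the theorem.

**Lemma 1.** *For every $\mathbf w\in\mathcal W$,*

$$\|\mathbf w-\mathbf w^*\|^2\le\Phi(\mathbf w)\le\frac2\lambda\big(F(\mathbf w)-F(\mathbf w^*)\big). \tag{6}$$

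*Proof.* Optimality of $\mathbf w^*$ gives $\langle\mathbf g^*,\mathbf w-\mathbf w^*\rangle\ge0$, which is the left inequality. For the right one, increase $\eta$ to $1/\lambda$ in (1) and apply (3) at $\mathbf w^*$. ∎

### 4.1 The Main Idea

As in [15], it suffices to study one epoch. Condition on everything before it. Denote its starting point by $\bar{\mathbf w}$, its radius by $\Delta$ and its output by $\widehat{\mathbf w}$. We will show that

$$F(\bar{\mathbf w})-F(\mathbf w^*)\le\frac{\lambda\Delta^2}2\quad\Longrightarrow\quad\Pr\Big[F(\widehat{\mathbf w})-F(\mathbf w^*)\le\frac{\lambda\Delta^2}4\Big]\ge1-\delta. \tag{7}$$

To deduce Theorem 1, consider the bound $F(\bar{\mathbf w}^k)-F(\mathbf w^*)\le\lambda[\Delta^k]^2/2$. It holds for $k=1$ by (5), and by (7) each epoch adds at most $\delta$ to the probability that it fails. For $k=m+1$ it is the first conclusion of the theorem, and (6) then gives the second.

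To prove (7), we bound the sum of the linear terms $\langle\tilde{\mathbf g}_t,\mathbf w_t-\mathbf w^*\rangle$ on every sample path. We then show that the sum of the objective gaps is unlikely to be much larger.

### 4.2 The Details

We omit the epoch index and assume $\Delta>0$, since otherwise $\widehat{\mathbf w}=\bar{\mathbf w}$ and (7) is trivial. For the analysis only, run (4) for one more step, $t=T+1$. This does not change $\widehat{\mathbf w}$. Put $\mathbf u_t=\mathbf w_t-\mathbf w^*$ and $G=2L\Delta$.

By (6) and the hypothesis of (7), $\|\bar{\mathbf w}-\mathbf w^*\|^2\le\Phi(\bar{\mathbf w})\le\Delta^2$. So $\mathcal W\cap\mathcal B(\bar{\mathbf w};\Delta)$ contains $\mathbf w^*$ as well as every iterate, and $\|\mathbf u_t\|\le2\Delta$. For every $\mathbf w$ in this set, (2) gives

$$\|\tilde{\mathbf g}_t-\nabla F(\mathbf w)\|\le\|\nabla f_t(\mathbf w_t)-\nabla f_t(\bar{\mathbf w})\|+\|\nabla F(\bar{\mathbf w})-\nabla F(\mathbf w)\|\le G. \tag{8}$$

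**The linear terms.** The optimality condition for (4), tested at $\mathbf w^*$, reads $\|\mathbf u_{t+1}\|^2\le\langle\mathbf u_t-\eta\tilde{\mathbf g}_t,\mathbf u_{t+1}\rangle$. Hence

$$\begin{aligned}
\Phi(\mathbf w_{t+1})&\le2\langle\mathbf u_t-\eta(\tilde{\mathbf g}_t-\mathbf g^*),\mathbf u_{t+1}\rangle-\|\mathbf u_{t+1}\|^2\\
&\le\|\mathbf u_t-\eta(\tilde{\mathbf g}_t-\mathbf g^*)\|^2\\
&\le\Phi(\mathbf w_t)-2\eta\langle\tilde{\mathbf g}_t,\mathbf u_t\rangle+\eta^2G^2,
\end{aligned} \tag{9}$$

where the last line expands the square and uses (8) at $\mathbf w^*$. Summing, with $\Phi(\mathbf w_1)\le\Delta^2$ and $\Phi(\mathbf w_{T+2})\ge0$, we get

$$\sum_{t=1}^{T+1}\langle\tilde{\mathbf g}_t,\mathbf u_t\rangle\le\frac{\Delta^2}{2\eta}+(T+1)\frac{\eta G^2}2. \tag{10}$$

**The noise.** Let $\theta=\lambda/(2G^2)$ and $X_t=\theta\langle\nabla F(\mathbf w_t)-\tilde{\mathbf g}_t,\mathbf u_t\rangle$. By (8) at $\mathbf w_t$,

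$$X_t^2\le\theta^2G^2\|\mathbf u_t\|^2=\frac{\theta\lambda}2\|\mathbf u_t\|^2\le\frac{\lambda^2}{4L^2}\le\frac14.$$

Strong convexity (3) therefore gives

$$\theta\big(F(\mathbf w_t)-F(\mathbf w^*)-\langle\tilde{\mathbf g}_t,\mathbf u_t\rangle\big)\le X_t-\frac{\theta\lambda}2\|\mathbf u_t\|^2\le X_t-X_t^2\le\ln(1+X_t). \tag{11}$$

The last step holds because $\ln(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$.

Given $f_1,\dots,f_{t-1}$, the mean of $\tilde{\mathbf g}_t$ is $\nabla F(\mathbf w_t)$, so the mean of $1+X_t$ is one. Thus the positive variable $\prod_{t=1}^{T+1}(1+X_t)$ has mean one. By Markov's inequality, $\sum_{t=1}^{T+1}\ln(1+X_t)\le\ln(1/\delta)$ with probability at least $1-\delta$.

**Combining the bounds.** On this event, convexity of $F$, the sum of (11) over $t$, and (10) yield

$$\begin{aligned}
F(\widehat{\mathbf w})-F(\mathbf w^*)&\le\frac1{T+1}\sum_{t=1}^{T+1}\big(F(\mathbf w_t)-F(\mathbf w^*)\big)\le\frac{\Delta^2}{2\eta T}+\frac{\eta G^2}2+\frac{\ln(1/\delta)}{\theta T}\\
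&=\lambda\Delta^2\left(\frac{5\kappa}{2\sqrt T}+\frac{8\kappa^2\ln(1/\delta)}T\right)\le\lambda\Delta^2\left(\frac5{24}+\frac1{36}\right)<\frac{\lambda\Delta^2}4,
\end{aligned}$$

since $T\ge288\kappa^2\ln(1/\delta)\ge144\kappa^2$ by (5). This proves (7), and with it Theorem 1. ∎

## 5 Conclusion and Future Work

We have proved the convergence theorem of EMGD in full, with a smaller constant, from one telescoping sum and one application of Markov's inequality. The potential absorbs the gradient at the constrained optimum, and strong convexity absorbs the square of the noise.

The proof uses only two properties of the mixed gradient: it is conditionally unbiased, and it satisfies (8). It therefore covers any other estimator with these properties. It does need (8) to hold almost surely, in order to keep $X_t\ge-1/2$. A natural next step is to look for an equally short argument when the smoothness constant of $f$ is an unbounded random variable.
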